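# Exact Latency–Skewness Approximation Thresholds for Split Federated Learning in Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In wireless split federated learning (SFL), the server trades round latency against the class imbalance of the scheduled clients. Xie et al. measure imbalance by the skewness $\mathcal G$, the squared distance from the pooled label distribution to the uniform distribution on $Q$ classes. We determine the worst-case limits of polynomial-time scheduling in their model, assuming P ≠ NP, with label counts known and $Q$ part of the input. Suppose that a perfectly balanced client subset meets a latency budget $T$, and that the scheduler may spend $\gamma T$ with $\gamma\ge1$. The best guarantee on $Q\mathcal G$ is $1/\gamma$ until $\gamma$ reaches the golden ratio. It then follows an explicit curve down to $9/16$ at $\gamma=2$, and never improves further. Without the promise of perfect balance, the best approximation ratio for $\mathcal G+1/Q$ falls along a second explicit curve from $2$ to $9/5$, and also stops at $\gamma=2$. Both thresholds are tight up to arbitrarily small constant errors in latency and skewness. The lower bounds hold for identical hardware. The matching algorithm handles heterogeneous datasets, channels, processors and cut layers.**

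***Index Terms*—Split federated learning, client sampling, class imbalance, hardness of approximation.**

## I. Introduction

SFL lets resource-limited devices train a large model by handing its deeper layers to a server. Only some clients can join each round, and their pooled data may represent the classes unevenly. Xie et al. [1] related this imbalance to convergence. They then minimized a weighted sum of skewness and latency over client sampling, model splitting and bandwidth allocation, using a double greedy algorithm. This paper asks how much any efficient scheduler can achieve in that model.

Three features make the question difficult. 1) *Normalized objective*: skewness is a ratio whose denominator depends on the selected clients. 2) *Indivisible clients*: a client can be scheduled only once, so extra latency buys more data of common classes but possibly none of rare classes. 3) *Coupled resources*: the cut layers affect the shared uplink and the shared server together.

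The existing theory of class-balanced scheduling mainly concerns exact optimization. Zhang et al. [2] introduced the skewness metric and proved that finding a perfectly balanced subset of prescribed size is NP-hard. Their reduction from Partition does not give a constant gap in $Q\mathcal G$. The work in [3] proves NP-hardness of a related wireless problem and solves it heuristically, while [4] optimizes a different objective under data and latency heterogeneity. The factor $1/2$ quoted in [1] requires submodularity, which fails for the negated pooled skewness (Remark 1).

The closest tight results concern sums of squared loads without normalization. Randomized rounding loses a factor of $2$ there, the second moment of a Poisson variable of mean one [5]. Paccagnan and Gairing [6] proved this factor optimal for congestion games, using partition systems of the kind developed by Feige [7] and by Barman et al. [8]. Our endpoint $\gamma=1$ reflects the same phenomenon, and Lemma 1 adapts their technique. Our relaxation combines the two load bounds of Azar and Epstein [9] with the McCormick inequality [10]. Scaling a fractional solution before rounding is familiar from facility location [11].

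These results suggest a ratio of $1+1/\gamma$ when latency may grow by a factor $\gamma$. We show that this is unattainable for every $\gamma>1$. To our knowledge, the following contributions are new.

- We prove two explicit NP-hardness curves, one under a promise of perfect balance and one for general instances. Both are constant for $\gamma\ge2$. In particular, reaching $Q\mathcal G\le 9/16-\varepsilon$ is NP-hard even when zero skewness is attainable and latency is ignored.
- We match both curves, up to any fixed error, by rounding a convex program into two nested client subsets and keeping the better one.
- We show that the weighted objective of [1], shifted by a constant that preserves its minimizers, can be approximated within $1.802$ but not within $1.8-\varepsilon$, unless P = NP.

Section II gives the model. Section III presents the lower bounds, and Section IV the algorithm. Section V evaluates the thresholds, and Section VI concludes. Table I lists the notation.

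TABLE I
NOTATION SUMMARY

| Notation | Definition |
|---|---|
| $U;\ Q;\ S$ | Numbers of clients, classes and cut layers |
| $\boldsymbol d_u;\ D_u$ | Label-count vector of client $u$; its dataset size |
| $\mathcal G;\ \mathcal H$ | Skewness; $\mathcal G+1/Q$ |
| $\mathcal T^*(\mathcal M)$ | Optimal latency of subset $\mathcal M$ |
| $T;\ \gamma$ | Latency budget; permitted stretch |
| $\Gamma;\ (x)_+$ | $\gamma^2+\gamma-1$; $\max\{x,0\}$ |

## II. System Model and Problem Formulation

### A. Skewness Measurement

Client $u$ holds $d_{u,q}$ samples of class $q$, and $D_u=\sum_q d_{u,q}\ge1$. For a subset $\mathcal M$ of clients, let
$$D(\mathcal M)=\sum_{u\in\mathcal M}D_u,\qquad V(\mathcal M)=\Big\|\sum_{u\in\mathcal M}\boldsymbol d_u\Big\|_2^2 .$$
For nonempty $\mathcal M$, the skewness of [1, (14)] is
$$\mathcal G(\mathcal M)=\sum_{q=1}^Q\Big(\frac{\sum_{u\in\mathcal M}d_{u,q}}{D(\mathcal M)}-\frac1Q\Big)^2=\mathcal H(\mathcal M)-\frac1Q,\qquad \mathcal H(\mathcal M)=\frac{V(\mathcal M)}{D(\mathcal M)^2}. \tag{1}$$
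Thus $Q\mathcal G$ is the $\chi^2$-divergence from the uniform distribution, and $1/\mathcal H$ is the effective number of classes in the pooled data.

**Remark 1.** Take two classes and four clients with one sample each. Clients 1 and 3 hold the first class, and clients 2 and 4 the second. Adding client 3 to $\{1,2\}$ raises $\mathcal G$ by $1/18$, whereas adding it to $\{1,2,4\}$ lowers $\mathcal G$ by $1/18$. Hence $\mathcal G$ is neither monotone nor supermodular. The argument for [1, Lemma 3] concerns a nearest-neighbor surrogate. We study the metric (1), which is the one in the convergence bound of [1].

### B. Latency Model

If client $u$ uses cut layer $s$, let $c_{u,s}>0$ be its upload time with the whole band. Let $t_{u,s}\ge0$ be its computing time, and $w_{u,s}\ge0$ the server time it causes. With bandwidth shares $n_u>0$ summing to at most one, the latency of [1, (8)–(10)] is
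$$\mathcal T=\max_{u\in\mathcal M}\Big\{\frac{c_{u,s_u}}{n_u}+t_{u,s_u}\Big\}+\sum_{u\in\mathcal M}w_{u,s_u}. \tag{2}$$
Its minimum over cuts and shares is $\mathcal T^*(\mathcal M)$.

All parameters are rational and known to the scheduler. Polynomial time means polynomial in $U$, $Q$, $S$, the total number of samples, and the bit length of the remaining parameters.

### C. Problem Formulation

For weights $\rho_1,\rho_2\ge0$, the problem of [1] is
$$\mathcal P:\quad \min_{\mathcal M\neq\emptyset}\ \mathcal F(\mathcal M)=\rho_1\mathcal G(\mathcal M)+\rho_2\mathcal T^*(\mathcal M).$$
We study the trade-off underlying $\mathcal P$. Given a budget $T$ that some nonempty subset meets, let
$$\mathcal H^*(T)=\min\{\mathcal H(\mathcal M):\mathcal T^*(\mathcal M)\le T\}.$$
The instance is *balanced* if $\mathcal H^*(T)=1/Q$, that is, if zero skewness is attainable within the budget. The scheduler may use latency $\gamma T$, where $\gamma=\infty$ means no limit.

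With $\varphi=(1+\sqrt5)/2$, the two thresholds are
$$\Psi(\gamma)=\begin{cases}1/\gamma,&1\le\gamma\le\varphi,\\[2pt] \dfrac{(\gamma^2-\gamma+1)^2}{4\gamma^2(\gamma-1)},&\varphi\le\gamma\le2,\\[6pt] 9/16,&2\le\gamma\le\infty,\end{cases} \tag{3}$$
$$\mathcal R(\gamma)=\begin{cases}\dfrac{(\gamma+1)(2\gamma-1)}{\Gamma}=\dfrac95+\dfrac{(2-\gamma)^2}{5\Gamma},&1\le\gamma\le2,\\[6pt] 9/5,&2\le\gamma\le\infty.\end{cases} \tag{4}$$
Both functions are continuous.

## III. Hardness Analysis

### A. A Hard Block of Clients

We first build a pool in which either perfect balance is possible, or every subset has nearly the variance of Poisson sampling.

**Lemma 1.** *For every fixed $\eta\in(0,1)$, a polynomial-time reduction maps a 3SAT formula to an integer $k\ge1/\eta$ and a pool of clients on $Q_0$ classes. Each client holds $Q_0/k$ samples, and the following hold.*

1. *If the formula is satisfiable, some $k$ clients together hold exactly one sample of every class.*
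2. *Otherwise, every subset $\mathcal M$ satisfies $V(\mathcal M)\ge(1-\eta)(\mu^2+\mu)Q_0$, where $\mu=|\mathcal M|/k$.*

*Proof:* See Appendix A. ∎

On this block alone, a large $\mu$ makes the bound harmless. We therefore add an *anchor*, a client that is the only holder of some further classes. Selecting few block clients leaves the block classes uneven, while selecting many dilutes the anchor. The next lemma identifies the worst proportion $\beta$ of block classes in a balanced instance.

**Lemma 2.** *For $1<\gamma\le2$, the function*
$$P_\gamma(\beta)=\frac{1+\Gamma\beta}{(1+(\gamma-1)\beta)^2},\qquad 0\le\beta\le1,$$
*has maximum $1+\Psi(\gamma)$. It is attained at $\beta=1/(1+\kappa_\gamma)$, where*
$$\kappa_\gamma=\frac{\gamma(\gamma^2-\gamma-1)_+}{\gamma^2-\gamma+1}\in[0,2/3].$$

*Proof:* The derivative has the sign of $\beta_0-\beta$, where $\beta_0=\frac{\gamma^2-\gamma+1}{\Gamma(\gamma-1)}$. Moreover,
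$$\frac1{\beta_0}-1=\gamma\Big(1-\frac{2}{\gamma^2-\gamma+1}\Big)\le\frac23 .$$
This quantity is nonnegative exactly when $\gamma\ge\varphi$. For $\gamma\le\varphi$ the maximum is therefore $P_\gamma(1)=1+1/\gamma$. Otherwise it is $P_\gamma(\beta_0)=\Gamma^2/(4\gamma^2(\gamma-1))=1+\Psi(\gamma)$. ∎

### B. Lower Bounds

**Theorem 1.** *Fix $\gamma\in[1,\infty]$ and $\varepsilon>0$, and let $Q$ be part of the input. Unless P = NP, no polynomial-time scheduler can guarantee latency at most $\gamma T$ together with either of the following:*

*(a) $Q\mathcal G(\mathcal M)\le\Psi(\gamma)-\varepsilon$ on every balanced instance;*

*(b) $\mathcal H(\mathcal M)\le(\mathcal R(\gamma)-\varepsilon)\mathcal H^*(T)$ on every instance.*

*This holds even with one cut layer and identical channels and processors.*

*Proof:* See Appendix B. ∎

**Remark 2.** In [1, Theorem 1], read the multiplier $B$ in the contraction factor $H_1$ as the number of classes, as in [1, (35)], from which it derives. The dissimilarity constants there are at least one, so for $K_1,K_2<1$ the condition $H_1<1$ requires $Q\,\mathbb E[\mathcal G]<1/2$. Since $9/16>1/2$, it is NP-hard to find a subset for which that bound contracts, even when a perfectly balanced subset exists.

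## IV. Threshold-Optimal Sampling, Splitting, and Allocation

Throughout this section, $\gamma\in(1,2]$ is rational, $1/\delta\ge2$ is a fixed integer, and $\zeta=\delta^3/24$.

### A. Bandwidth Allocation and Model Splitting

Choose a client-side deadline $\tau\in\{\delta T,2\delta T,\dots,T\}$, and set $\omega=(1+\delta)T-\tau$. Keep only the pairs $(u,s)$ with $t_{u,s}<\tau$, and define their bandwidth demands $b_{u,s}=c_{u,s}/(\tau-t_{u,s})$. For a subset with given cuts, consider the constraints
$$\sum_{u\in\mathcal M}b_{u,s_u}\le g,\qquad \sum_{u\in\mathcal M}\frac{w_{u,s_u}}{\omega}\le g. \tag{5}$$

**Lemma 3.** *Every schedule of latency at most $T$ satisfies (5) with $g=1$ for some $\tau$. Conversely, if (5) holds with $g\ge1$, the shares $n_u=b_{u,s_u}/g$ are feasible and give latency at most $g(1+\delta)T$.*

*Proof:* For the first claim, round the maximum in (2) up to a multiple $\tau$ of $\delta T$. Then $t_{u,s_u}<\tau$ and $b_{u,s_u}\le n_u$, and the server time is at most $\omega$.

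For the converse, client $u$ needs time $g(\tau-t_{u,s_u})+t_{u,s_u}\le g\tau$, and the server needs at most $g\omega$. ∎

### B. Convex Relaxations

Choose also a total sample count $\Delta\in\{1,\dots,\sum_uD_u\}$. Call a pair $(u,s)$ *heavy* if one of $D_u/\Delta$, $b_{u,s}$ and $w_{u,s}/\omega$ exceeds $\zeta$. A *guess* consists of $\tau$, $\Delta$ and a set $\mathcal C$ of at most $3/\zeta$ heavy pairs. There are polynomially many guesses.

For each guess, introduce variables $z_{u,s}\ge0$ with $x_u=\sum_sz_{u,s}\le1$. Fix $z_{u,s}=1$ on $\mathcal C$ and $z_{u,s}=0$ on all other heavy pairs, and require
$$\sum_uD_ux_u=\Delta,\qquad\sum_{u,s}b_{u,s}z_{u,s}\le1,\qquad\sum_{u,s}\frac{w_{u,s}}{\omega}z_{u,s}\le1. \tag{6}$$
Write $K_{uv}=\langle\boldsymbol d_u,\boldsymbol d_v\rangle\ge0$. We solve two programs over this polytope:
$$\mathcal P_1:\quad\min\ f(\boldsymbol x)=\gamma\Big\|\sum_ux_u\boldsymbol d_u\Big\|_2^2+\sum_uK_{uu}x_u+\sum_{u\ne v}K_{uv}(x_u+x_v-1)_+,$$
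$$\mathcal P_2:\quad\text{find a point with }\sum_ux_u\boldsymbol d_u=\frac\Delta Q\boldsymbol 1,\ \text{ and }x_u=0\text{ whenever }\|\boldsymbol d_u\|_\infty>\frac\Delta Q .$$
Sums over $u\neq v$ run over ordered pairs. With auxiliary variables for the positive parts, $\mathcal P_1$ is a convex quadratic program with rational data, so it is exactly solvable in polynomial time [12]. Problem $\mathcal P_2$ is a linear program.

Let $\mathcal O$ attain $\mathcal H^*(T)$, with latency-optimal cuts. The *correct guess* takes $\tau$ from Lemma 3, $\Delta=D(\mathcal O)$, and $\mathcal C$ equal to the heavy pairs used by $\mathcal O$. There are at most $3/\zeta$ such pairs, because each of the three defining quantities sums to at most one over $\mathcal O$.

For this guess, the indicator of $\mathcal O$ and its cuts is feasible for $\mathcal P_1$. Hence
$$\min f\le(\gamma+1)V(\mathcal O)=(\gamma+1)\mathcal H^*(T)\Delta^2. \tag{7}$$
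If the instance is balanced, the same point is feasible for $\mathcal P_2$.

### C. Nested Client Sampling Strategy

For $x\in[0,1]$, define
$$x^+=\min\{1,\gamma x\},\qquad x^-=\frac{(\gamma x-1)_+}{\gamma-1}.$$
Then $x^-\le x\le x^+$, and
$$(\gamma-1)x^-+x^+=\gamma x. \tag{8}$$
Thus $x^-$ records the mass that is lost when $\gamma x$ is truncated at one.

Independently, each client with $x_u>0$ draws cut $s$ with probability $z_{u,s}/x_u$. It also draws an independent uniform number in $[0,1]$. It joins $\mathcal M^+$ if this number is at most $x_u^+$, and joins $\mathcal M^-$ if it is at most $x_u^-$. In particular, $\mathcal M^-\subseteq\mathcal M^+$.

**Lemma 4.** *Every feasible point of $\mathcal P_1$ satisfies*
$$\mathbb E\big[\Gamma V(\mathcal M^-)+V(\mathcal M^+)\big]\le\gamma f(\boldsymbol x). \tag{9}$$
*Every feasible point of $\mathcal P_2$ satisfies*
$$Q\,\mathbb E[V(\mathcal M^+)]\le(1+\Psi(\gamma))\big(\mathbb E[D(\mathcal M^+)]\big)^2. \tag{10}$$

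*Proof:* See Appendix C. ∎

To turn these averages into one schedule, define
$$(A,Z_0)=\begin{cases}\Big(\Gamma V(\mathcal M^-)+V(\mathcal M^+),\ \dfrac{(\gamma-1)D(\mathcal M^-)+D(\mathcal M^+)}{\Delta}\Big)&\text{for }\mathcal P_1,\\[6pt]\big(V(\mathcal M^+),\ D(\mathcal M^+)/\Delta\big)&\text{for }\mathcal P_2.\end{cases}$$
Let $Z_1,Z_2$ be the two sums in (5) for $\mathcal M^+$, and put
$$\Phi=\frac{A}{\mathbb E[A]}+\frac2{\delta^2}\sum_{i=0}^2\big(Z_i-\mathbb E[Z_i]\big)^2. \tag{11}$$

---
**Algorithm 1** Nested Client Sampling

1. **for** every guess and each feasible program among $\mathcal P_1,\mathcal P_2$ **do**
2. &emsp;Solve the program.
3. &emsp;Fix each client's cut and memberships in turn, never increasing the conditional expectation of $\Phi$.
4. &emsp;Record the nonempty sets among $\mathcal M^-,\mathcal M^+$, with their cuts and the shares $n_u=b_{u,s_u}/(\gamma+\delta)$.
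5. **end for**
6. **return** a recorded schedule of least skewness.
---

**Theorem 2.** *Fix $\gamma\in[1,2]$ and $\varepsilon>0$. A deterministic polynomial-time algorithm returns a subset $\mathcal M$, cuts and bandwidth shares with latency at most $(\gamma+\varepsilon)T$, such that:*

*(a) $Q\mathcal G(\mathcal M)\le\Psi(\gamma)+\varepsilon$ on every balanced instance;*

*(b) $\mathcal H(\mathcal M)\le(\mathcal R(\gamma)+\varepsilon)\mathcal H^*(T)$ on every instance.*

*Proof:* See Appendix D. ∎

The algorithm for $\gamma=2$ also matches Theorem 1 for every larger stretch. In the worst case, therefore, an efficient scheduler gains nothing from more than twice the latency.

### D. The Weighted Objective

**Corollary 1.** *The objective $\mathcal F+\rho_1/Q$ can be approximated within $1.802$ in polynomial time. Unless P = NP, it cannot be approximated within $1.8-\varepsilon$ for any $\varepsilon>0$, and $\mathcal F$ itself has no constant-factor approximation.*

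*Proof:* Every value of $\mathcal T^*$ lies between $\min c_{u,s}$ and $\sum_{u,s}(c_{u,s}+t_{u,s}+w_{u,s})$. Apply Theorem 2 with $\gamma=9/5$ to each $T$ in a geometric grid of ratio $1+\varepsilon$ covering this range, and keep the best output. Since $\mathcal F+\rho_1/Q=\rho_1\mathcal H+\rho_2\mathcal T^*$ and $\mathcal R(9/5)=182/101<1.802$, a small $\varepsilon$ gives the upper bound.

For the lower bounds, use the instances of Appendix B with $g=2$, $\rho_1=Q$ and $\rho_2=\eta/T$. In part (b), the shifted optimum is either at most $10/9+\eta$ or at least $2(1-\eta)$. In part (a), the unshifted optimum is either at most $\eta$ or at least $9/16-2\eta$. ∎

## V. Numerical Results

Table II evaluates (3) and (4). The last row is the ratio that Poisson rounding would suggest if clients could be scheduled repeatedly.

TABLE II
THRESHOLDS FOR DIFFERENT LATENCY STRETCHES

| $\gamma$ | 1 | 1.25 | 1.5 | $\varphi$ | 1.8 | 2 | $\infty$ |
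|---|---|---|---|---|---|---|---|
| $\Psi(\gamma)$ | 1 | 0.800 | 0.667 | 0.618 | 0.574 | 0.5625 | 0.5625 |
| $\mathcal R(\gamma)$ | 2 | 1.862 | 1.818 | 1.809 | 1.802 | 1.8 | 1.8 |
| $1+1/\gamma$ | 2 | 1.800 | 1.667 | 1.618 | 1.556 | 1.5 | 1 |

A latency increase of 50% already yields over 90% of the attainable improvement in $\mathcal R$.

The plateau at $9/5$ has a simple cause. In the extremal instance, the anchor owns half of the classes, with half a unit of data in each. For an unsatisfiable formula, every subset has $Q\mathcal H$ at least about
$$2\cdot\frac{\mu^2+\mu+1/4}{(\mu+1/2)^2}=2,$$
whatever $\mu$ is. The gain from averaging exactly cancels the loss from diluting the anchor. For a satisfiable formula, $Q\mathcal H=10/9$ is attainable.

## VI. Conclusion

Assuming P ≠ NP, we determined two latency–skewness approximation thresholds for wireless SFL, one for balanced instances and one for general instances. They stop improving at twice the latency budget, at the values $9/16$ and $9/5$.

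The lower bounds need a growing number of classes. The algorithm enumerates $(US)^{O(1/\varepsilon^3)}$ sets of heavy pairs, so its purpose is to establish tightness. We have not determined the exact constant in Corollary 1 within $[1.8,1.802]$, nor the best guarantee as a function of a small nonzero optimal skewness.

## Appendix

### A. Proof of Lemma 1

A Label Cover instance is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ on each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. We use the following consequence of the PCP theorem and parallel repetition [13], [14], in the biregular form obtained from [7].

*For every $\delta_0>0$, 3SAT reduces in polynomial time to biregular Label Cover with constant-size alphabets. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $\delta_0$ fraction.*

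Let $k$ be the number of left vertices. Taking disjoint copies ensures $k\ge1/\eta$. Put $N=\lceil2/\eta\rceil$ and $C=2N/\eta^2$.

*Construction.* A class is a tuple $(r,e_1,\dots,e_N,\sigma)$. Here $r$ is a right vertex, the $e_i$ are edges at $r$ with repetition allowed, and $\sigma:\Sigma'\to\{1,\dots,N\}$.

A client is a pair $(p,a)$ of a left vertex and a label. Its count in a class is the number of indices $i$ for which $e_i$ has left end $p$ and $\sigma(\pi_{e_i}(a))=i$.

In a uniformly random class, each $e_i$ is a uniform edge and its left end is uniform. Each client therefore has mean count $N\cdot\frac1k\cdot\frac1N=\frac1k$, so it holds $Q_0/k$ samples.

*Satisfiable case.* Select the $k$ clients given by a satisfying labeling. If $r$ has label $a'$, the pooled count of a class at $r$ is $\sum_i\mathbf 1\{\sigma(a')=i\}=1$.

*Unsatisfiable case.* Fix a subset of $\mu k$ clients. Let $Y$ be its pooled count in a random class, so that $\mathbb E[Y]=\mu$ and $\mathbb E[Y^2]=V/Q_0$.

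Since $Y$ is a nonnegative integer, $\mathbb E[Y^2]\ge\max\{\mu,\mu^2\}$. This proves the claim if $\mu\le\eta$ or $\mu\ge1/\eta$. We may thus assume $\eta<\mu<1/\eta$. We may also assume $\mathbb E[Y^2]\le\mu^2+\mu\le2/\eta^2$.

Let $L_e$ be the set of labels selected at the left end of $e$, so $\mathbb E|L_{e_1}|=\mu$. Given the edges, $Y$ has mean $\frac1N\sum_i|L_{e_i}|$. Hence $\mathbb E[Y^2]\ge\frac1N\mathbb E|L_{e_1}|^2$, which gives
$$\mathbb E|L_{e_1}|^2\le C. \tag{12}$$

Let $m_i(a')$ count the labels of $L_{e_i}$ that $\pi_{e_i}$ sends to $a'$. Then $Y=\sum_{a'}m_{\sigma(a')}(a')$, and the summands are independent given the edges. The conditional variance of $Y$ is therefore
$$\frac1{N^2}\sum_{i<j}\sum_{a'}\big(m_i(a')-m_j(a')\big)^2 .$$
If $m_i$ and $m_j$ have disjoint supports, the inner sum is at least $|L_{e_i}|+|L_{e_j}|$. Let $\mathcal E$ be the event that the supports of $m_1$ and $m_2$ meet. Symmetry, the Cauchy–Schwarz inequality and (12) give
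$$\operatorname{Var}Y\ge\Big(1-\frac1N\Big)\mathbb E\big[|L_{e_1}|(1-\mathbf 1_{\mathcal E})\big]\ge\Big(1-\frac\eta2\Big)\Big(\mu-\sqrt{C\Pr[\mathcal E]}\Big). \tag{13}$$

To bound $\Pr[\mathcal E]$, give each left vertex a uniform label among those selected there. Independently, each right vertex picks a uniform incident edge $e$ and takes the projection of a uniform element of $L_e$. Use an arbitrary label when a set is empty.

For any $\ell>0$, the expected fraction of satisfied edges is at least
$$\ell^{-2}\Pr\big[\mathcal E,\ |L_{e_1}|\le\ell,\ |L_{e_2}|\le\ell\big].$$
By soundness, (12) and Markov's inequality, $\Pr[\mathcal E]\le\ell^2\delta_0+2C/\ell^2$. The choice $\ell=\delta_0^{-1/4}$ gives $\Pr[\mathcal E]\le(1+2C)\sqrt{\delta_0}$.

Choose $\delta_0$, depending only on $\eta$, so that $\sqrt{C\Pr[\mathcal E]}\le\eta^2/2\le\eta\mu/2$. Then (13) gives $\operatorname{Var}Y\ge(1-\eta)\mu$, and so $\mathbb E[Y^2]\ge(1-\eta)(\mu^2+\mu)$. ∎

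### B. Proof of Theorem 1

If $\gamma\ge2$, put $g=2$. Otherwise choose a rational $g\in(\gamma,2]$ at which both $\Psi$ and $\mathcal R$ are within $\varepsilon/2$ of their values at $\gamma$. Take $\eta<\min\{1,\varepsilon/4\}$, and when $\gamma<2$ also require $\gamma(1+\eta)\le g$.

Start from the pool of Lemma 1. Add an anchor holding $\lambda$ samples of each of $\kappa Q_0$ new classes, where $\kappa\ge0$ and $\lambda\in(0,1]$ are rational constants chosen below. If $\kappa=0$, omit the anchor. Replicating the block classes makes $\kappa Q_0$ an integer. Scaling all counts makes them integers and leaves $\mathcal H$ unchanged. Note that $Q=(1+\kappa)Q_0$.

Give every client a single cut with $c=1$ and $t=w=0$. Then $\mathcal T^*(\mathcal M)=|\mathcal M|$. Set $T=k+1$.

If the formula is satisfiable, the anchor and the $k$ clients of Lemma 1 meet the budget. Hence
$$Q_0\mathcal H^*(T)\le\frac{\kappa\lambda^2+1}{(\kappa\lambda+1)^2}. \tag{14}$$

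If it is unsatisfiable, every nonempty subset with $\mu k$ block clients satisfies
$$Q_0\mathcal H(\mathcal M)\ge(1-\eta)W(\mu),\qquad W(\mu)=\frac{\kappa\lambda^2+\mu^2+\mu}{(\kappa\lambda+\mu)^2}. \tag{15}$$
For subsets containing the anchor, this is immediate from Lemma 1. For the others, Lemma 1 gives the bound $(1-\eta)(1+1/\mu)$. This is stronger, because
$$(\mu+1)(\kappa\lambda+\mu)^2\ge2\kappa\lambda\mu+\mu^3+\mu^2\ge\mu(\kappa\lambda^2+\mu^2+\mu).$$
If $\gamma<2$, latency at most $\gamma T$ forces $\mu\le\gamma(1+1/k)\le g$. So in every case, either $\mu\le g$ or $g=2$.

*Part (a).* Take $\lambda=1$ and $\kappa=\kappa_g$ from Lemma 2. By (14), satisfiable formulas give balanced instances.

The derivative of $W$ has the sign of $(2\kappa-1)\mu-\kappa$. Since $0\le\kappa\le2/3$, this is nonpositive on $[0,2]$. If $g=2$, then $\kappa=2/3$ and it is positive for $\mu>2$. Thus $W(\mu)\ge W(g)$ for every admissible $\mu$.

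Substitution gives
$$(1+\kappa)W(g)=P_g\Big(\frac1{1+\kappa}\Big)=1+\Psi(g).$$
For unsatisfiable formulas, (15) now yields $Q\mathcal G\ge\Psi(g)-2\eta>\Psi(\gamma)-\varepsilon$. A scheduler satisfying (a) would decide 3SAT.

*Part (b).* Take
$$\theta=\frac{g(g+1)}{g^2+2g-2},\qquad\kappa=\frac1\theta,\qquad\lambda=\frac{\theta(g-1)}g=\frac{g^2-1}{g^2+2g-2}.$$
Here $\theta\ge1$, with equality at $g=2$. Since $\theta\kappa=1$ and $1-2\lambda=g(\theta-1)$,
$$\kappa\lambda^2+\mu^2+\mu-\theta(\kappa\lambda+\mu)^2=(\theta-1)\mu(g-\mu).$$
Hence $W(\mu)\ge\theta$ for every admissible $\mu$.

Because $\kappa\lambda=(g-1)/g$, the right side of (14) equals
$$\theta\,\frac{(g-1)^2+g^2/\theta}{(2g-1)^2}=\theta\,\frac{g^2+g-1}{(g+1)(2g-1)}=\frac{\theta}{\mathcal R(g)}.$$
The two cases are separated by the factor $(1-\eta)\mathcal R(g)\ge\mathcal R(g)-2\eta>\mathcal R(\gamma)-\varepsilon$. A scheduler satisfying (b) would also decide 3SAT. ∎

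**Remark 3.** The values $9/16$ and $9/5$ remain lower bounds when all datasets have equal size. For $g=2$ we have $\kappa\lambda\in\{2/3,1/2\}$. Make $k$ divisible by six, and split the anchor into $\kappa\lambda k$ identical clients, rescaling the counts. Set $T=(1+\kappa\lambda)k$.

A subset containing a fraction $\nu\in(0,1]$ of these clients obeys (15) with $W(\mu)$ replaced by
$$\frac{\nu^2\kappa\lambda^2+\mu^2+\mu}{(\nu\kappa\lambda+\mu)^2}\ge W(\mu/\nu).$$
For $g=2$, the lower bounds on $W$ hold on all of $[0,\infty)$, so the proof applies unchanged.

### C. Proof of Lemma 4

*Proof of (9).* We claim that for all $x,y\in[0,1]$,
$$\Gamma x^-+x^+\le\gamma^2x^2+\gamma x, \tag{16}$$
$$\Gamma x^-y^-+x^+y^+\le\gamma^2xy+\gamma(x+y-1)_+. \tag{17}$$

For $x\le1/\gamma$, the left side of (16) is $\gamma x$. For $x\ge1/\gamma$, the right side exceeds the left by
$$\gamma^2(1-x)\Big(\frac{2-\gamma}{\gamma-1}+1-x\Big)\ge0.$$

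If $\min\{x,y\}\le1/\gamma$, the left side of (17) is $x^+y^+\le\gamma^2xy$. On the square $[1/\gamma,1]^2$ we have $x+y\ge1$, because $\gamma\le2$. Both sides are then affine in each variable separately, so it suffices to check the corners. Three corners fall under the previous case, and equality holds at $(1,1)$.

By independence across clients,
$$\mathbb E[V(\mathcal M^\pm)]=\sum_uK_{uu}x_u^\pm+\sum_{u\ne v}K_{uv}x_u^\pm x_v^\pm .$$
Multiply (16) by $K_{uu}\ge0$ and (17) by $K_{uv}\ge0$, and sum. This gives (9).

*Proof of (10).* Fix a class $q$, and put $y_u=Qd_{u,q}/\Delta$. Feasibility gives $\sum_uy_ux_u=1$, with $0\le y_u\le1$ whenever $x_u>0$. Let $Y_q=\sum_{u\in\mathcal M^+}y_u$. Since $x\le x^+\le\gamma x$, we can write
$$\mathbb E[Y_q]=1+(\gamma-1)\beta_q,\qquad\beta_q\in[0,1].$$

Checking the cases $x\le1/\gamma$ and $x\geq1/\gamma$ shows that $x^+(1-x^+)\le\frac\gamma{\gamma-1}(x^+-x)$. Therefore
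$$\operatorname{Var}Y_q=\sum_uy_u^2x_u^+(1-x_u^+)\le\frac\gamma{\gamma-1}\sum_uy_u(x_u^+-x_u)=\gamma\beta_q .$$
Using $\beta_q^2\le\beta_q$, we get $\mathbb E[Y_q^2]\le1+\Gamma\beta_q$.

Let $\bar\beta$ be the average of the $\beta_q$. Summing over classes gives
$$\frac{Q\,\mathbb E[V(\mathcal M^+)]}{(\mathbb E[D(\mathcal M^+)])^2}\le P_\gamma(\bar\beta),$$
and Lemma 2 completes the proof. ∎

### D. Proof of Theorem 2

By continuity of $\Psi$ and $\mathcal R$, we may assume that $\gamma\in(1,2]$ is rational. Run Algorithm 1, and consider any iteration.

By (6) and (8), $\mathbb E[Z_0]=\gamma$ for $\mathcal P_1$, and $\mathbb E[Z_0]\in[1,\gamma]$ for $\mathcal P_2$. In particular, $\mathbb E[A]>0$. Since $x_u^+\le\gamma x_u$, we also have $\mathbb E[Z_1],\mathbb E[Z_2]\le\gamma$.

Clients appearing in $\mathcal C$ have deterministic outcomes. Every other client uses only non-heavy pairs, and independently contributes an amount in $[0,2\zeta]$ to each $Z_i$. Hence $\operatorname{Var}Z_i\le2\zeta\,\mathbb E[Z_i]\le4\zeta$, and (11) gives
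$$\mathbb E[\Phi]\le1+24\zeta/\delta^2=1+\delta .$$

Each client has at most $2S+1$ relevant outcomes, and each term in the expansion of $\Phi$ involves at most two clients. Line 3 therefore runs in polynomial time and ends with $\Phi\le1+\delta\le2$. All summands in (11) are nonnegative, so
$$A\le(1+\delta)\mathbb E[A],\qquad Z_0\ge(1-\delta)\mathbb E[Z_0],\qquad Z_1,Z_2\le\gamma+\delta. \tag{18}$$
Thus $\mathcal M^+$ is nonempty. By Lemma 3 and $\mathcal M^-\subseteq\mathcal M^+$, every recorded schedule has latency at most $(\gamma+\delta)(1+\delta)T$.

*Part (a).* On a balanced instance, $\mathcal P_2$ is feasible for the correct guess. Then (10) and (18) give
$$Q\mathcal H(\mathcal M^+)\le\frac{1+\delta}{(1-\delta)^2}\big(1+\Psi(\gamma)\big).$$

*Part (b).* Consider $\mathcal P_1$ with the correct guess. Let $h$ be the smallest value of $\mathcal H$ over the nonempty sets among $\mathcal M^-$ and $\mathcal M^+$. The Cauchy–Schwarz inequality and (18) give
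$$A\ge h\big(\Gamma D(\mathcal M^-)^2+D(\mathcal M^+)^2\big)\ge\frac{h\Delta^2Z_0^2}{1+(\gamma-1)^2/\Gamma}\ge h\Delta^2(1-\delta)^2\frac{\gamma\Gamma}{2\gamma-1}.$$
The last step uses $\Gamma+(\gamma-1)^2=\gamma(2\gamma-1)$.

On the other hand, (7), (9) and (18) give
$$A\le(1+\delta)\gamma(\gamma+1)\mathcal H^*(T)\Delta^2 .$$
Combining the two bounds,
$$h\le\frac{1+\delta}{(1-\delta)^2}\,\mathcal R(\gamma)\,\mathcal H^*(T).$$

The output has the least skewness among all recorded schedules. A sufficiently small $\delta=\Theta(\varepsilon)$ therefore gives the latency bound and both guarantees. ∎
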